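# Learning a Gaussian under Wasserstein Perturbations and Outliers via Worst-Case Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an efficient algorithm for learning a $d$-dimensional Gaussian from data that have been corrupted in two ways. An adversary may move every sample, subject to a Wasserstein budget $r$, and may replace an $\varepsilon$-fraction of the samples by arbitrary points. The mean and covariance are unknown, and the covariance may be singular. Using $\tilde O(d^2/\varepsilon^2)$ samples and polynomially many semidefinite programs, the algorithm recovers the Gaussian up to a total variation error $O(\varepsilon\log(1/\varepsilon))$ combined with a type-2 Wasserstein error. The Wasserstein error is $O(r)$ for type-2 budgets and $O(r\log(1/\varepsilon))$ for type-1 budgets. All constants are independent of the dimension and the covariance. For well-conditioned covariances, the type-1 bound improves to $O(r\sqrt{\log(1/\varepsilon)})$, which we show is optimal among efficient statistical query algorithms.

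## I. Introduction

Measurements are often damaged in two different ways. Sensor faults and data poisoning make a few records worthless, while rounding and miscalibration change every record by a small amount. The sample covariance tolerates small perturbations, but a single outlier can destroy it. Outlier-robust covariance estimators tolerate worthless records, but their usual guarantees require the other records to be exact.

Handling both is difficult because the two corruptions have different geometries. Outliers are detected in coordinates that whiten the data, whereas perturbations are small in the original coordinates. If the covariance is ill conditioned, whitening can make every sample look like an outlier. We resolve this conflict by measuring each quadratic statistic against the bias that the two corruptions can jointly cause. That bias is a worst-case *conditional value-at-risk* (CVaR) over a Wasserstein ball.

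*Related Work:* With outliers alone, Diakonikolas et al. [2] learn an arbitrary Gaussian in polynomial time. Filtering algorithms attain total variation error $O(\varepsilon\log(1/\varepsilon))$ [3], and efficient statistical query algorithms cannot improve this order [4].

Covariance estimation under Wasserstein corruption was studied by Zhu, Jiao, and Steinhardt [5] and by Liu and Loh [6]. The former use minimum distance estimators. The latter obtain operator norm bounds for well-conditioned Gaussians, assuming that an adversarial network can be trained to global optimality. As Pittas and Pensia note [8, Sec. 1.3], these works do not provide efficient algorithms.

The closest algorithmic results are those of Nietert, Goldfeld, and Shafiee [7] and of Pittas and Pensia [8], who allow both kinds of corruption. Together they treat mean estimation, principal component analysis, and nonparametric distribution learning. Their type-1 Wasserstein errors are of order $r+\sqrt{d\varepsilon}$ for bounded covariance and $r+\varepsilon\sqrt{d\log(1/\varepsilon)}$ for isotropic sub-Gaussian data, plus a sampling term that decays like $N^{-1/d}$ in the sample size $N$. These results cover larger families than ours. They leave open whether a Gaussian with unknown covariance can be learned efficiently with dimension-free error.

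Our starting point comes from distributionally robust estimation. Al Taha and Bitar [1] show that the worst-case CVaR of a possibly indefinite quadratic is determined by the nominal CVaR of a second quadratic, for any nominal distribution with finite second moments. They use this to design affine predictors. We use it to decide which samples to discard. We also borrow the weighted filtering scheme from [2], [3], the truncation of large displacements from [7], and the strategy of proving that stability survives perturbation from [8]. Multidirectional filters appear in [7], [8], and [7] contains a covariance bound with an operator norm term like ours.

*Summary of Contributions:* We answer the question above affirmatively, with no assumption on the covariance. The main ingredient is a norm on quadratic statistics that can be approximated from corrupted data and optimized over by a semidefinite program (SDP). For type-2 budgets, one covariance filter gives the optimal dependence on $r$. For type-1 budgets, we combine filters run at several outlier levels. This costs a logarithmic factor, and we prove that statistical query algorithms must pay at least its square root.

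*Organization:* Section II defines the model. Section III presents the estimator and its guarantees. Section IV applies them to regression, and Section V concludes. The appendix contains the proofs.

*Notation:* The symmetric $d\times d$ matrices are denoted by $\mathbb S^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The condition number $\operatorname{cond}(\Sigma)$ is infinite when $\Sigma$ is singular. For a sequence $u_1,\dots,u_N$, let $\langle u\rangle:=N^{-1}\sum_i u_i$. Functions and products of sequences act entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. Generic random vectors are set in boldface.

## II. Problem Formulation

Let $x_1,\dots,x_N$ be independent samples from $G=\mathcal N(\mu,\Sigma)$, where $\mu\in\mathbb R^d$ and $\Sigma\succeq0$ are unknown. An adversary inspects the sample and then modifies it.

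**Definition 1.** Let $p\in\{1,2\}$. The sequence $y_1,\dots,y_N$ is an *$(\varepsilon,r,p)$-corruption* of $x_1,\dots,x_N$ if some set $\mathcal I$ of at least $(1-\varepsilon)N$ indices satisfies
$$\frac1N\sum_{i\in\mathcal I}\|y_i-x_i\|^p\le r^p.$$

The case $p=1$ is the model of [7]. We write $W_p$ for the type-$p$ Wasserstein distance, that is, the infimum of $(\mathbb E\|\mathbf x-\mathbf x'\|^p)^{1/p}$ over couplings of two distributions. We allow the estimator one error of each kind available to the adversary.

**Definition 2.** Let $\delta\le1/2$. A distribution $\hat G$ is *$(\delta,\rho)$-accurate* for $G$ if $W_2(\hat G,G')\le\rho$ for some
$$G'=\mathcal N\big(\mu+\Sigma^{1/2}u,\ \Sigma^{1/2}(I+U)\Sigma^{1/2}\big),$$
where $u\in\mathbb R^d$ and $U\in\mathbb S^d$ satisfy $\|u\|\le\delta$ and $\|U\|_F\le\delta$.

The relative entropy of $\mathcal N(u,I+U)$ with respect to $\mathcal N(0,I)$ is at most $\delta^2$. By Pinsker's inequality, $G'$ is therefore within total variation distance $\delta$ of $G$. Moreover, for $\boldsymbol\xi\sim\mathcal N(0,I)$,
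$$\mathbb E\big\|u+(I+U)^{1/2}\boldsymbol\xi-\boldsymbol\xi\big\|^2\le2\delta^2.\tag{1}$$
Accuracy thus implies the dimension-free bound
$$W_2(\hat G,G)\le\rho+\sqrt2\,\delta\,\|\Sigma\|^{1/2}.\tag{2}$$

**Definition 3.** The CVaR of a loss $\ell$ under $P$ at level $\alpha\in(0,1]$ is
$$\mathrm{CVaR}^\alpha_P(\ell):=\inf_{\tau\in\mathbb R}\big\{\tau+\alpha^{-1}\mathbb E_P(\ell-\tau)_+\big\}.$$

Equivalently, it is the largest mean of $\ell$ under a distribution $Q\le P/\alpha$. For a finite sequence, we use the uniform distribution on its indices and omit $P$. Thus, for $u\ge0$,
$$0\le v\le c/\alpha\ \text{ and }\ \langle v\rangle\le c\quad\Longrightarrow\quad\langle vu\rangle\le c\,\mathrm{CVaR}^\alpha(u).\tag{3}$$

## III. Semidefinite Filtering

We first derive a norm on quadratic statistics, then use it to construct the estimator.

### A. A Norm from Worst-Case CVaR

The following is the homogeneous case of the duality theorem of Al Taha and Bitar.

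**Theorem 1** (Adapted from [1, Theorem 2]). *Let $P_0$ have finite second moments, and let $r>0$, $\alpha\in(0,1]$, and $A\in\mathbb S^d$. Then*
$$\sup_{W_2(P,P_0)\le r}\mathrm{CVaR}^\alpha_P(\mathbf x^\top A\mathbf x)=\inf_{\gamma\ge0,\ \gamma I\succ A}\Big\{\frac{\gamma r^2}{\alpha}+\mathrm{CVaR}^\alpha_{P_0}\big(\mathbf x^\top[A+A(\gamma I-A)^{-1}A]\mathbf x\big)\Big\}.$$

At $\alpha=1-\varepsilon$, the left side is the largest mean obtainable by moving the data and then deleting an $\varepsilon$-fraction. Take $P_0=\mathcal N(0,\Sigma)$ and $\gamma=\|A\|+t$. The additional quadratic is at most $\mathbf x^\top A^2\mathbf x/t$. Optimizing over $t>0$ shows that the left side exceeds $\operatorname{tr}(A\Sigma)$ by at most a constant times
$$\varepsilon\log(1/\varepsilon)\,\|\Sigma^{1/2}A\Sigma^{1/2}\|_F+r\,\|A\Sigma^{1/2}\|_F+r^2\|A\|.\tag{4}$$

The operator norm in the last term matters. If $\Sigma=0$, an error bound with $r^2\|A\|_F$ in its place would permit the estimate $r^2I/\sqrt d$, whose Wasserstein error is $rd^{1/4}$. With the operator norm, however, the search for a statistic of excessive variance is no longer an eigenvalue problem. We make this search convex by passing to vector-valued statistics.

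A *quadratic test* is a map $q(y)=(y^\top A_ky)_k$, with finitely many $A_k\in\mathbb S^d$. Put $B:=\sum_kA_k^2$ and, for $S\succeq0$,
$$s_S(q)^2:=\sum_k\operatorname{tr}(A_kSA_kS),\qquad g_S(q)^2:=\operatorname{tr}(BS),\qquad h(q)^2:=\|B\|.$$
A single matrix $A$ is regarded as a test with one component. For an outlier level $\eta\in(0,1/4]$, set
$$L:=\log(1/\eta),\qquad\delta:=\eta L,\qquad(a,b):=\begin{cases}(r,\ r^2),&p=2,\\(r\sqrt L,\ r^2/\eta),&p=1.\end{cases}$$
In both cases,
$$a^2\le b\le a^2/\delta.\tag{5}$$
The extension of (4) to tests is
$$\|q\|_S^2:=\delta^2s_S(q)^2+a^2g_S(q)^2+b^2h(q)^2.\tag{6}$$
Our analysis uses a vector-valued form of the envelope inequality behind Theorem 1, with the clean sample as the nominal distribution. We prove that form directly in Lemma 2.

### B. The Estimator

For weights $w\in[0,1]^N$ on the data, let $\mathbb E_wq:=\langle wq(y)\rangle/\langle w\rangle$ and $\operatorname{Var}_w(q):=\mathbb E_w\|q-\mathbb E_wq\|^2$. The filter requires a norm $\|q\|_w$ and a reference variance $V_w(q)$. We use two versions.

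- The *quadratic filter* uses quadratic tests. With $M_w:=\mathbb E_w[yy^\top]$, it takes $\|q\|_w:=\|q\|_{M_w}$ and $V_w(q):=2s_{M_w}(q)^2$.
- The *linear filter* is given $\hat\Sigma\succeq0$ and uses tests $q(y)=Ry$. It takes $V_w(q):=\operatorname{tr}(R\hat\Sigma R^\top)$ and $\|q\|_w^2:=\delta^2V_w(q)+a^2\|R\|_F^2$.

Each version has its own threshold $C_*\ge1$, an absolute constant. Starting from $w=(1,\dots,1)$, the filter repeats the following steps.

1. Maximize $\kappa_w(q):=\eta(\operatorname{Var}_w(q)-V_w(q))$ subject to $\|q\|_w\le1$, to additive accuracy one.
2. If the resulting test satisfies $\kappa_w(q)\le C_*$, return $w$.
3. Sort the indices with $w_i>0$ by decreasing score $\tau_i:=\|q(y_i)-\mathbb E_wq\|^2$. Let $H$ be the shortest initial segment with $\langle w1_H\rangle\ge2\eta$.
4. For each $i\in H$, multiply $w_i$ by $1-\tau_i/\max_{l\in H}\tau_l$.

Step 1 is an SDP. Identify $A_k$ with its coordinate vector $\operatorname{vec}(A_k)$ in an orthonormal basis of $\mathbb S^d$. Then $X=\sum_k\operatorname{vec}(A_k)\operatorname{vec}(A_k)^\top$ ranges over the positive semidefinite cone. The objective and the quantities $s_{M_w}^2$, $g_{M_w}^2$, and $B$ are linear in $X$, and the constraint reads
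$$b^2B\preceq(1-\delta^2s_{M_w}^2-a^2g_{M_w}^2)I.$$
For linear tests, take $X=R^\top R$.

Assume that $N$ is even, and let $\bar\eta\le1/32$ be a small absolute constant. Define $\eta_j:=2^{j+1}\varepsilon$ for $j=0,\dots,J$. Here $J=0$ if $p=2$, and $J$ is the largest index with $\eta_J\le\bar\eta$ if $p=1$. A subscript $j$ marks quantities computed at level $\eta_j$. The estimator has three stages.

**(a)** Run the quadratic filter on the differences $(y_{2i-1}-y_{2i})/\sqrt2$ at each level $\eta_j$. Let $M_j$ be the resulting matrix $M_w$.

**(b)** Choose $\hat\Sigma\succeq0$ to minimize, to additive accuracy one,
$$D(S):=\max_{j\le J}\ \sup_{A\ne0}\frac{\operatorname{tr}(A(S-M_j))}{\|A\|_{M_j,j}}.$$

**(c)** Run the linear filter on $y_1,\dots,y_N$ at level $\eta_0$. Return $\hat G:=\mathcal N(\hat\mu,\hat\Sigma)$, where $\hat\mu:=\mathbb E_wy$.

Stage (b) is also an SDP. By norm duality, the $j$th supremum is the minimum of $(\|U\|_F^2+\|Y\|_F^2+\|Z\|_*^2)^{1/2}$ subject to
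$$S-M_j=\delta_jM_j^{1/2}UM_j^{1/2}+\tfrac12a_j(YM_j^{1/2}+M_j^{1/2}Y^\top)+b_jZ.$$

### C. Error Bounds

**Theorem 2** (Main Result). *There are absolute constants $C,\bar\varepsilon>0$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$, $r>0$, $p\in\{1,2\}$, and $N\ge Cd^2\varepsilon^{-2}\log^3(d/\varepsilon)$. With probability at least $0.99$ over the clean sample, for every $(\varepsilon,r,p)$-corruption, the output $\hat G$ is*
$$\big(C\varepsilon\log(1/\varepsilon),\ C\Lambda r\big)\text{-accurate for }G.$$
*Here $\Lambda=1$ if $p=2$, and*
$$\Lambda=\sqrt{\log(1/\varepsilon)\,\min\{\log(1/\varepsilon),\ \log(2\operatorname{cond}(\Sigma))\}}\le\log(1/\varepsilon)\quad\text{if }p=1.$$
*The estimator solves $O(N\log(1/\varepsilon))$ SDPs of size polynomial in $d$ and $\log(1/\varepsilon)$.*

Counting operations on real numbers, the running time is polynomial in $N$ and $\log(2+\max_i\|y_i\|/r)$.

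A Wasserstein error of $r$ is unavoidable, since two point masses at distance $2r$ can produce the same data. Even without perturbations, the order $\varepsilon\log(1/\varepsilon)$ is optimal for efficient statistical query algorithms [4], and the sample size is optimal up to logarithms [9].

It remains to examine $\Lambda$. A *statistical query* (SQ) algorithm accesses a distribution only through expectations of $[-1,1]$-valued functions, each reported within a requested tolerance.

**Theorem 3.** *For each integer $m\ge2$ there is $c_m>0$ such that, for every sufficiently small $\varepsilon$, some $r>0$ has the following property in all sufficiently large dimensions. Suppose that an SQ algorithm, given any distribution within $W_1$ distance $r$ of any $G=\mathcal N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$, returns $\hat G$ satisfying*
$$W_2(\hat G,G)\le c_mr\sqrt{\log(1/\varepsilon)}+\sqrt\varepsilon.$$
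*Then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(m)}$.*

By (2), this matches the order of $\Lambda$ when $p=1$ and the condition number is bounded. For arbitrary covariances, a gap of $\sqrt{\log(1/\varepsilon)}$ remains.

## IV. Example

Consider regression from data in which both responses and features are corrupted. Split $\mathbf x$ into a response $\mathbf x^{(1)}$ and features $\mathbf x^{(2)}$. The predictor $\Theta\mathbf x^{(2)}+c$ has root mean square error
$$\mathcal R_G(\Theta,c):=(\mathbb E_G\|F\mathbf x-c\|^2)^{1/2},\qquad F:=[I,\ -\Theta].$$

*Prediction Guarantee:* Let $\hat G$ be $(\delta,\rho)$-accurate. The coupling in (1) and the inequality $\|F\Sigma^{1/2}\|\le\mathcal R_G$ give
$$|\mathcal R_{\hat G}-\mathcal R_G|\le\sqrt2\,\delta\,\mathcal R_G+\rho\|F\|.$$
Let $(\hat\Theta,\hat c)$ minimize the convex function $\mathcal R_{\hat G}+\rho\|F\|$. Applying the last inequality twice yields, for every $(\Theta,c)$,
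$$\mathcal R_G(\hat\Theta,\hat c)\le\frac{(1+\sqrt2\delta)\,\mathcal R_G(\Theta,c)+2\rho\sqrt{1+\|\Theta\|^2}}{1-\sqrt2\delta}.$$

*Discussion:* Suppose that the response is exactly affine in the features, with coefficient $\Theta$. Then $\Sigma$ is singular, and arbitrarily small perturbations can move every sample off the support of $G$. Guarantees for outliers alone do not apply. For $p=2$, the bound above gives prediction error $O(r\sqrt{1+\|\Theta\|^2})$, whatever the dimensions and the feature variances.

## V. Conclusion

An arbitrary Gaussian can be learned efficiently, with dimension-free error, under simultaneous Wasserstein perturbations and outliers. The worst-case CVaR of a quadratic supplies the norm in which to filter, and vector-valued tests turn each filtering step into an SDP. We have not determined whether the factor $\sqrt{\log(1/\varepsilon)}$ suffices for type-1 budgets when the covariance is ill conditioned.

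## Appendix

### A. Supporting Lemmas

The first lemma records standard properties of a clean sample.

**Lemma 1.** *Let $\varepsilon\le1/4$ and $N\ge Cd^2\varepsilon^{-2}\log^3(d/\varepsilon)$, with $C$ large. With probability at least $0.995$, the following holds for all $\eta\in[\varepsilon,1/4]$ and all vectors $f$ of polynomials of degree at most two with $\mathbb E_Gf=0$. Writing $V=\mathbb E_G\|f\|^2$,*
$$\|\langle f(x)\rangle\|\le\varepsilon\sqrt V,\qquad|\langle\|f(x)\|^2\rangle-V|\le\varepsilon V,\qquad\mathrm{CVaR}^\eta(\|f(x)\|^2)\lesssim V\log^2(1/\eta).$$

*Proof.* By summing over components and using subadditivity of CVaR, it suffices to treat scalar $f$ with $V=1$. Since $G$ is an affine image of $\mathcal N(0,I)$, we may also assume that $G$ is standard. Then $f$ is a unit linear functional of the isotropic vector
$$\varphi(x)=\big(x,\ (xx^\top-I)/\sqrt2\big)\in\mathbb R^d\times\mathbb S^d.$$
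This space has dimension $d'\le2d^2$, and $\|\varphi(x)\|^2=(\|x\|^4+d)/2$.

We have $\mathbb E\|\langle\varphi(x)\rangle\|^2=d'/N$. Rudelson's inequality [10] states that, for fixed $v_i\in\mathbb R^{d'}$ and independent random signs,
$$\mathbb E\Big\|\sum_i\pm v_iv_i^\top\Big\|\lesssim\sqrt{\log(2d')}\,\max_i\|v_i\|\,\Big\|\sum_iv_iv_i^\top\Big\|^{1/2}.$$
With symmetrization, it gives $\mathbb E\|\langle\varphi\varphi^\top\rangle-I\|\lesssim\theta+\theta^2$, where
$$\theta^2=\frac{\log(2d')}N\,\mathbb E\max_i\|\varphi(x_i)\|^2\lesssim\frac{\log(2d)(d+\log N)^2}N.$$
Markov's inequality proves the first two claims with probability at least $0.998$.

For each $\alpha_j=2^j\varepsilon\le1/4$, let $T_j$ be a large constant multiple of $\log(1/\alpha_j)$. Normalized Gaussian quadratics have uniformly exponential tails, so $\mathbb E(f^2-T_j^2)_+\le\alpha_j$. Define
$$Z_j:=\sup_f\big|\langle\min(f^2,T_j^2)\rangle-\mathbb E\min(f^2,T_j^2)\big|.$$
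The map $t\mapsto\min(t^2,T_j^2)$ is $2T_j$-Lipschitz and vanishes at zero. Symmetrization and contraction [11, Theorem 4.12] give $\mathbb EZ_j\lesssim T_j\sqrt{d'/N}$. Hence
$$\mathbb E\sum_j\frac{Z_j}{\alpha_jT_j}\lesssim\frac1\varepsilon\sqrt{d'/N},$$
and with probability at least $0.998$ we have $Z_j\le\alpha_jT_j$ for every $j$. On both events,
$$\mathrm{CVaR}^{\alpha_j}(f^2)\le T_j^2+\frac{\langle f^2\rangle-\langle\min(f^2,T_j^2)\rangle}{\alpha_j}\le T_j^2+2+T_j.$$
Monotonicity in the level gives the third claim. ∎

From now on, assume that the conclusions of Lemma 1 hold and that $y$ is an $(\eta,2r,p)$-corruption, with $\varepsilon\le\eta\le1/32$. For a test $q$, put $f:=q-\mathbb E_Gq$ and $V(q):=\mathbb E_G\|f\|^2$.

Quadratic tests are used only when $\mu=0$. For them, $V(q)=2s_\Sigma(q)^2$, and we set $n(q):=\|q\|_\Sigma$. For linear tests, set $n(q)^2:=\delta^2V(q)+a^2\|R\|_F^2$. In both cases,
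$$V(q)\le2n(q)^2/\delta^2.\tag{7}$$

**Lemma 2** (Transfer of Tail Bounds). *There is a set $\mathcal G$ of at least $(1-2\eta)N$ indices such that the following holds for every test $q$ and every $v\in[0,1]^N$ supported on $\mathcal G$.*

*(i) If $\langle v\rangle\le6\eta$, then $\langle v\|f(y)\|^2\rangle\lesssim n(q)^2/\eta$.*

*(ii) If $\langle v\rangle\ge1-6\eta$, then $\|\langle vf(y)\rangle\|\lesssim n(q)$ and $|\langle v\|f(y)\|^2\rangle-V(q)|\lesssim n(q)^2/\eta$.*

*Proof.* Let $\mathcal G:=\{i\in\mathcal I:\|y_i-x_i\|^p\le(2r)^p/\eta\}$. It has the required size by Markov's inequality. Set $z_i=y_i$ on $\mathcal G$ and $z_i=x_i$ elsewhere, and let $\Delta_i:=z_i-x_i$. For both values of $p$,
$$\langle\|\Delta\|\rangle\le2r,\qquad\langle\|\Delta\|^2\rangle\le4b,\qquad\max_i\|\Delta_i\|^2\le4b/\eta.\tag{8}$$
Write $n=n(q)$ and $e_i:=q(z_i)-q(x_i)$.

*Step 1 (Quadratic envelope):* We claim that
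$$\langle\|e\|\rangle\lesssim n,\qquad\langle\|e\|^2\rangle\lesssim n^2/\eta.\tag{9}$$
For linear tests, this follows from $\|e_i\|\le\|R\|_F\|\Delta_i\|$, (5), and (8).

For quadratic tests, put $u_i:=x_i^\top Bx_i$, $g:=g_\Sigma(q)$, and $h:=h(q)$. The components of $e_i$ are $2\Delta_i^\top A_kx_i+\Delta_i^\top A_k\Delta_i$. By Cauchy–Schwarz,
$$\|e_i\|\le2\|\Delta_i\|\sqrt{u_i}+h\|\Delta_i\|^2=\inf_{t>0}\big\{(h+t)\|\Delta_i\|^2+u_i/t\big\}.\tag{10}$$
As in Theorem 1, the perturbation is bounded by a transport cost and a second quadratic evaluated on nominal data.

This second quadratic has Gaussian mean $g^2$ and variance at most $2g^4$. Lemma 1 gives $\langle u\rangle\le2g^2$ and
$$\mathrm{CVaR}^\eta(u)\le g^2+\mathrm{CVaR}^\eta\big((u-g^2)^2\big)^{1/2}\lesssim Lg^2.$$
By (3), (5), and (8),
$$\langle\|\Delta\|^2u\rangle\lesssim bLg^2\le a^2g^2/\eta,\qquad\langle\|\Delta\|^4\rangle\lesssim b^2/\eta.$$
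Together with (10), these prove the second bound in (9).

For the first bound, it suffices to show that $\langle\|\Delta\|\sqrt u\rangle\lesssim ag$. If $p=2$, this follows from Cauchy–Schwarz. If $p=1$, then $\|\Delta_i\|\le2r/\eta$, so (3) gives
$$\langle\|\Delta\|\sqrt u\rangle^2\le\langle\|\Delta\|\rangle\,\langle\|\Delta\|u\rangle\lesssim r^2Lg^2=a^2g^2.$$

*Step 2 (Moments of the perturbed sample):* Let $T^2:=\mathrm{CVaR}^\eta(\|f(x)\|^2)$. Lemma 1 and (7) give $T\lesssim n/\eta$. Fewer than $\eta N$ indices satisfy $\|f(x_i)\|>T$, and by (3) they contribute at most $\eta T^2$ to $\langle\|f(x)\|^2\rangle$. Therefore,
$$\langle\|f(x)\|\,\|e\|\rangle\le T\langle\|e\|\rangle+\sqrt\eta\,T\,\langle\|e\|^2\rangle^{1/2}\lesssim n^2/\eta.$$
Now expand $f(z)=f(x)+e$. Since $\varepsilon\sqrt V\lesssim n$ and $\varepsilon V\lesssim n^2/\eta$, we obtain
$$\|\langle f(z)\rangle\|\lesssim n,\qquad|\langle\|f(z)\|^2\rangle-V|\lesssim n^2/\eta,\qquad\mathrm{CVaR}^\eta(\|f(z)\|^2)\lesssim n^2/\eta^2.$$

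*Step 3 (Reweighting):* Let $v'\in[0,1]^N$ satisfy $\langle v'\rangle\le6\eta$. By (3), $\langle v'\|f(z)\|^2\rangle\lesssim n^2/\eta$. Cauchy–Schwarz then gives $\|\langle v'f(z)\rangle\|\lesssim n$. Since $z=y$ on $\mathcal G$, taking $v'=v$ proves (i), and taking $v'=1-v$ proves (ii). ∎

Call $w\in[0,1]^N$ *admissible* if $\langle w\rangle\ge1-4\eta$, and define
$$\operatorname{err}(w):=\sup_{\|q\|_w\le1}\|\mathbb E_wq-\mathbb E_Gq\|.$$
This is finite, because the squared objective is linear in the SDP variable $X$, whose feasible set is bounded.

**Lemma 3** (Filtering). *Suppose that, for all admissible $w$ and all tests with $\|q\|_w\le1$,*
$$n(q)\le K,\qquad\eta\,|V_w(q)-V(q)|\le K(1+\operatorname{err}(w)).\tag{11}$$
*If $C_*$ is sufficiently large in terms of $K$, then the filter stops after at most $N$ updates. Its output is admissible, and $\operatorname{err}(w)$ is bounded in terms of $K$ and $C_*$ alone.*

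*Proof.* Constants in this proof may depend on $K$. Fix an admissible $w$, and put
$$\omega:=\langle w\rangle\ge7/8,\qquad w^g:=w1_{\mathcal G},\qquad w^b:=w-w^g.$$
Then $\langle w^g\rangle\ge1-6\eta$ and $\langle w^b\rangle\le2\eta$.

For $\|q\|_w\le1$, let $m:=\mathbb E_wf$ and $Z:=\eta\langle w^b\|f(y)\|^2\rangle$. Lemma 2(ii) gives
$$\omega\big(\operatorname{Var}_w(q)+\|m\|^2\big)=V(q)+Z/\eta+O(1/\eta).$$
By (7), $\eta(1-\omega)V(q)=O(1)$. Using (11), we conclude that
$$Z=\omega\,\kappa_w(q)+\omega\eta\|m\|^2+O(1+\operatorname{err}(w)).\tag{12}$$

*Step 1 (The SDP value certifies the error):* Let $\bar\kappa\ge0$ be the optimal SDP value. By Lemma 2(ii) and Cauchy–Schwarz, $\omega\|m\|\le O(1)+\sqrt{2Z}$. Squaring and using (12) gives
$$(\omega^2-4\eta)\|m\|^2\le4\bar\kappa+O(1+\operatorname{err}(w)).$$
Here $\omega^2-4\eta>1/2$. Taking the supremum over $q$ and solving the quadratic inequality yields
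$$\operatorname{err}(w)\lesssim1+\sqrt{\bar\kappa}.\tag{13}$$

*Step 2 (Updates remove mostly corrupted weight):* Suppose that the chosen test has value $k:=\kappa_w(q)>C_*$. Then $\bar\kappa\le2k$, so $\operatorname{err}(w)\lesssim\sqrt k$. The scores satisfy
$$\tfrac12\|f(y_i)\|^2-\|m\|^2\le\tau_i\le2\|f(y_i)\|^2+2\|m\|^2.$$
The set $H$ contains the largest scores and has at least as much weight as $w^b$. Thus,
$$\eta\langle w1_H\tau\rangle\ge\eta\langle w^b\tau\rangle\ge Z/2-2\eta^2\|m\|^2.$$
Also, $\langle w1_H\rangle\le2\eta+1/N\le3\eta$. By Lemma 2(i),
$$\eta\langle w^g1_H\tau\rangle\le O(1)+6\eta^2\|m\|^2.$$
Combining these bounds with (12) and $\omega/2\ge14\eta$ gives
$$\eta\langle(w^b-w^g)1_H\tau\rangle\ge Z/2-14\eta^2\|m\|^2-O(1)\ge\omega k/2-O(\sqrt k).$$
This is positive when $C_*$ is large.

Each update therefore removes more weight outside $\mathcal G$ than inside it. The normalized weight outside $\mathcal G$ is initially at most $2\eta$, so every iterate is admissible by induction. Each update also sets a positive weight to zero, which bounds the number of updates by $N$. At termination, $\bar\kappa\le C_*+1$, and (13) applies. ∎

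The last lemma justifies using $M_w$ in place of the unknown $\Sigma$. We will repeatedly use the following consequence of (6), valid for $E,S\succeq0$:
$$\|E\|_S\le\delta\operatorname{tr}(ES)+a\sqrt{\|E\|\operatorname{tr}(ES)}+b\|E\|.\tag{14}$$

**Lemma 4** (Comparison of Norms). *Let $S,M\succeq0$ and $K\delta\le1/4$. Suppose that*
$$\operatorname{tr}(ES)\le2\operatorname{tr}(EM)+K\|E\|_S\quad\text{for all }E\succeq0.$$
*Then $\|q\|_S\le\|q\|_{S+M}\le C_K\|q\|_M$ for every quadratic test, where $C_K$ depends only on $K$.*

*Proof.* The first inequality holds because $s_S$ and $g_S$ are monotone in $S$. For the second, put $T:=S+M$ and allow constants to depend on $K$. By (14) and $a^2\le b$,
$$K\|E\|_S\le\tfrac12\operatorname{tr}(ES)+(K^2+K)b\|E\|.$$
The hypothesis therefore implies
$$\operatorname{tr}(ET)\lesssim\operatorname{tr}(EM)+b\|E\|\quad\text{for all }E\succeq0.$$
Taking $E=B$ gives $g_T^2\lesssim g_M^2+bh^2$. Next, take $E=\sum_kA_kTA_k$ and then $E=\sum_kA_kMA_k$. Both matrices have operator norm at most $g_T^2$, so
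$$s_T^2\lesssim\sum_k\operatorname{tr}(A_kTA_kM)+bg_T^2\lesssim s_M^2+bg_T^2.$$
Substitute these two estimates into (6), and use $\delta^2b\le a^2$ and $a^2b\le b^2$. ∎

### B. Proof of Theorem 2

The clean differences $(x_{2i-1}-x_{2i})/\sqrt2$ are independent samples from $\mathcal N(0,\Sigma)$. The observed differences form a $(2\varepsilon,\sqrt2r,p)$-corruption of them. With probability at least $0.99$, Lemma 1 holds for both the clean differences and the original sample. We work on this event.

*Step 1 (A single level):* Fix $\eta\in[2\varepsilon,\bar\eta]$ and consider the quadratic filter on the differences. We verify (11). Let $w$ be admissible and $M=M_w$. For $E\succeq0$, discarding the indices outside $\mathcal G$ and applying Lemma 2(ii) gives
$$\operatorname{tr}(EM)\ge(1-6\eta)\operatorname{tr}(E\Sigma)-O(\|E\|_\Sigma).$$
For small $\bar\eta$, Lemma 4 yields $n(q)\le\|q\|_{\Sigma+M}\lesssim\|q\|_M$. This is the first condition in (11).

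Now let $\|q\|_M\le1$ and $E:=\sum_kA_k(\Sigma+M)A_k$. The mixed terms cancel in $\operatorname{tr}(E(M-\Sigma))$, so
$$|V_w(q)-V(q)|=2\,|\operatorname{tr}(E(M-\Sigma))|\le2\operatorname{err}(w)\|E\|_M.$$
Moreover,
$$\operatorname{tr}(EM)\le s_{\Sigma+M}(q)^2\lesssim\delta^{-2},\qquad\|E\|\le g_{\Sigma+M}(q)^2\lesssim a^{-2}.$$
By (14) and (5), $\|E\|_M\lesssim1/\delta+b/a^2\lesssim1/\eta$. This proves the second condition.

Lemma 3 now fixes the threshold of the quadratic filter and provides an absolute constant $C_0$ such that its output satisfies
$$|\operatorname{tr}(A(M-\Sigma))|\le C_0\|A\|_M\quad\text{for all }A\in\mathbb S^d.$$
Decrease $\bar\eta$ so that $C_0\delta\le1/4$. This changes none of the preceding constants. Lemma 4, with the roles of the matrices reversed, gives $\|A\|_M\lesssim\|A\|_\Sigma$.

It follows that $D(\Sigma)\le C_0$, and hence $D(\hat\Sigma)\le C_0+1$. By the triangle inequality,
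$$|\operatorname{tr}(A(\hat\Sigma-\Sigma))|\lesssim\|A\|_{\Sigma,j}\quad\text{for all }A\in\mathbb S^d\text{ and }j\le J.\tag{15}$$

*Step 2 (Combining the levels):* We show that
$$|\operatorname{tr}(A(\hat\Sigma-\Sigma))|\lesssim\delta_0s_\Sigma(A)+\Lambda r\,g_\Sigma(A)+r^2\|A\|.\tag{16}$$
For $p=2$, this follows from (15). Let $p=1$, and work in a basis in which $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_k\ge0$. Then
$$s_\Sigma(A)^2=\sum_{k,l}A_{kl}^2\sigma_k^2\sigma_l^2,\qquad g_\Sigma(A)^2=\tfrac12\sum_{k,l}A_{kl}^2(\sigma_k^2+\sigma_l^2).$$
Set $t_j:=a_j/\delta_j=b_j/a_j$. Consecutive ratios satisfy
$$t_j/t_{j+1}=2\sqrt{L_{j+1}/L_j}\in[\sqrt2,2].$$
Let $A^{(j)}$ retain the entries of $A$ for which $t_{j+1}\le\min(\sigma_k,\sigma_l)<t_j$. Omit the upper restriction when $j=0$ and the lower restriction when $j=J$. Then
$$A=\sum_jA^{(j)},\qquad g_\Sigma(A)^2=\sum_jg_\Sigma(A^{(j)})^2.$$

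For $j\ge1$, the upper restriction gives
$$\delta_js_\Sigma(A^{(j)})\le\sqrt2\,\delta_jt_j\,g_\Sigma(A^{(j)})=\sqrt2\,a_jg_\Sigma(A^{(j)}).$$
For $j<J$, the lower restriction gives
$$b_j\|A^{(j)}\|\le b_j\|A^{(j)}\|_F\le\frac{b_j}{t_{j+1}}\,g_\Sigma(A^{(j)})\le2a_jg_\Sigma(A^{(j)}).$$
Two terms remain. First, $s_\Sigma(A^{(0)})\le s_\Sigma(A)$. Second, $A^{(J)}=A-\Pi A\Pi$ for a coordinate projection $\Pi$, so $\|A^{(J)}\|\le2\|A\|$, while $b_J\le2r^2/\bar\eta$.

Apply (15) to $A^{(j)}$ at level $j$ and sum over $j$. This gives
$$|\operatorname{tr}(A(\hat\Sigma-\Sigma))|\lesssim\delta_0s_\Sigma(A)+r^2\|A\|+r\sqrt{\log(1/\varepsilon)}\sum_jg_\Sigma(A^{(j)}).$$
The matrix $A^{(j)}$ vanishes unless its interval contains some $\sigma_k$. The number of such intervals is $O(\min\{\log(1/\varepsilon),\log(2\operatorname{cond}(\Sigma))\})$. Cauchy–Schwarz now proves (16).

*Step 3 (From tests to Wasserstein distance):* Choose $\delta'\lesssim\delta_0$ and $\rho\lesssim\Lambda r$ such that the left side of (16) is at most
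$$\delta's_\Sigma(A)+\rho g_\Sigma(A)+\rho^2\|A\|.$$
For small $\bar\varepsilon$, we have $\delta'\le1/2$. The displayed expression is the support function of a sum of three compact convex sets. By separation, $\hat\Sigma-\Sigma$ belongs to that sum:
$$\hat\Sigma-\Sigma=\Sigma^{1/2}U\Sigma^{1/2}+\tfrac12(Y\Sigma^{1/2}+\Sigma^{1/2}Y^\top)+Z,$$
where $U$ and $Z$ are symmetric, $\|U\|_F\le\delta'$, $\|Y\|_F\le\rho$, and $\|Z\|_*\le\rho^2$.

Put $\Phi:=\Sigma^{1/2}(I+U)^{1/2}$, $\Psi:=\frac12Y(I+U)^{-1/2}$, and $S:=(\Phi+\Psi)(\Phi+\Psi)^\top$. Then
$$\|\Psi\|_F^2\le\rho^2/2,\qquad\hat\Sigma-S=Z-\Psi\Psi^\top.$$
The Powers–Størmer inequality [12] states that $\|S_1^{1/2}-S_2^{1/2}\|_F^2\le\|S_1-S_2\|_*$ for $S_1,S_2\succeq0$. Coupling Gaussians through a common standard normal vector, and passing through $\mathcal N(0,S)$, we obtain
$$W_2\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Phi\Phi^\top)\big)\le\|\hat\Sigma-S\|_*^{1/2}+\|\Psi\|_F\le2\rho.\tag{17}$$

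*Step 4 (The mean):* Work at level $\eta_0$, and let $q(y)=Ry$. Apply (15) and (14) to $R^\top R$. With (5), this gives
$$|V_w(q)-V(q)|\lesssim\delta_0V(q)+a_0\|R\|_F\sqrt{V(q)}+b_0\|R\|_F^2\lesssim n(q)^2/\delta_0.$$
Hence $|\|q\|_w^2-n(q)^2|\lesssim\delta_0n(q)^2$. For small $\bar\varepsilon$, the two norms agree within a factor of two, and (11) holds with an absolute constant. Lemma 3 fixes the threshold of the linear filter and yields
$$|v^\top(\hat\mu-\mu)|\lesssim\delta_0\|\Sigma^{1/2}v\|+a_0\|v\|\quad\text{for all }v\in\mathbb R^d.$$
By separation again, $\hat\mu=\mu+\Sigma^{1/2}u+u'$ with $\|u\|\lesssim\delta_0$ and $\|u'\|\lesssim a_0\lesssim\Lambda r$.

Let $G'$ be the Gaussian in Definition 2 determined by $u$ and $U$. Its covariance is $\Phi\Phi^\top$, so (17) gives $W_2(\hat G,G')\le\|u'\|+2\rho\lesssim\Lambda r$. This proves accuracy. The count of SDPs follows from Lemma 3, since there are $J+2$ filter runs. ∎

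### C. Proof of Theorem 3

We adapt the moment-matching construction of [4] and use its lower bound for hidden directions (see also [3, Ch. 8]), which reads as follows. Fix a distribution $\nu$ on $\mathbb R$ that shares its first $m$ moments with $\mathcal N(0,1)$ and has finite $\chi^2$-divergence from it. Let $P_v$ have law $\nu$ along an unknown unit vector $v$, and an independent standard Gaussian law on $v^\perp$. For large $d$, any SQ algorithm that distinguishes $P_v$ from $\mathcal N(0,I)$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(m)}$.

*Step 1 (Matching moments):* Put $\theta:=10\sqrt\varepsilon$ and $T:=\frac12\sqrt{\log(1/\varepsilon)}$. Let $\beta_k$ be the $k$th moment of $\mathcal N(0,1)$ minus that of $\mathcal N(0,1-\theta)$. Then $\beta_0=\beta_1=0$ and $|\beta_k|=O_m(\theta)$ for $k\le m$.

Choose polynomials $\pi_k$ with $\int_{-1}^1\pi_k(t)t^l\,dt=1_{\{k=l\}}$ for $0\le k,l\le m$, and define
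$$\psi(t):=1_{\{|t|\le T\}}\sum_{k=2}^m\beta_kT^{-k-1}\pi_k(t/T).$$
Then $\int t^l\psi(t)\,dt=\beta_l$ for $l\le m$, and $|\psi|\le C_m\theta T^{-3}$ once $T\ge1$.

For small $\varepsilon$, the density of $\mathcal N(0,1-\theta)$ is at least $\varepsilon^{1/4}/3$ on $[-T,T]$, which exceeds $|\psi|$. Adding $\psi$ to this density therefore defines a probability distribution $\nu$ with the required moments. Its likelihood ratio with respect to $\mathcal N(0,1)$ is bounded. By Kantorovich–Rubinstein duality,
$$W_1\big(\nu,\mathcal N(0,1-\theta)\big)\le\int|t|\,|\psi(t)|\,dt\le C_m\theta/T=:r.$$

*Step 2 (Reduction):* The distribution $P_v$ is within $W_1$ distance $r$ of $G_v:=\mathcal N(0,I-\theta vv^\top)$, while
$$W_2\big(G_v,\mathcal N(0,I)\big)=1-\sqrt{1-\theta}\ge\theta/2.$$
With $c_m:=1/(20C_m)$, the error allowed in the theorem equals $\theta/5$. Checking whether $W_2(\hat G,\mathcal N(0,I))\le\theta/5$ thus distinguishes $\mathcal N(0,I)$ from $P_v$. ∎

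## References

[1] F. Al Taha and E. Bitar, "Wasserstein distributionally robust risk-sensitive estimation via conditional value-at-risk," arXiv:2604.18546, 2026.

[2] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high-dimensions without the computational intractability," *SIAM J. Comput.*, vol. 48, no. 2, 2019.

[3] I. Diakonikolas and D. M. Kane, *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

[4] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[5] B. Zhu, J. Jiao, and J. Steinhardt, "Generalized resilience and robust statistics," *Ann. Statist.*, vol. 50, no. 4, 2022.

[6] Z. Liu and P.-L. Loh, "Robust W-GAN-based estimation under Wasserstein contamination," *Information and Inference*, vol. 12, no. 1, 2023.

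[7] S. Nietert, Z. Goldfeld, and S. Shafiee, "Robust distribution learning with local and global adversarial corruptions," in *Proc. COLT*, 2024, arXiv:2406.06509.

[8] T. Pittas and A. Pensia, "Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error," arXiv:2410.17230, 2024.

[9] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan, "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, vol. 67, no. 6, 2020.

[10] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, vol. 16, 1970.
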